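# Least Squares Model Averaging under Unknown Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of weights for averaging nested least squares fits when the errors are independent with unknown, unequal variances. The weights minimize a trimmed, heteroskedasticity-robust Mallows criterion over the whole unit simplex, and the number of models is unrestricted. We show that the resulting squared error is asymptotically equal to $\xi_n$, the lowest risk of any weighted average. We assume that $\xi_n\to\infty$, that the variances are bounded and bounded away from zero, that one square-integrable variable dominates the error tails, and that the squared leverages sum to $o(\xi_n)$ in models of dimension $O(\xi_n)$. An upper bound on the variances must be supplied unless a similar leverage condition holds for the larger models. When the smallest model has negligible dimension, the leverage condition is necessary: without it no estimator attains $\xi_n$ uniformly, even with normal errors. Our estimator also matches the lowest realized squared error on the simplex under one further condition, which cannot be dropped.

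## 1 Introduction

This paper gives a rule for averaging nested least squares estimates that is asymptotically optimal over continuous weights under heteroskedasticity of unknown form. The rule solves a quadratic program whose penalty is built from squared residuals, with high-leverage observations trimmed. Its optimality rests on a leverage condition, and we show that this condition is sharp when the smallest model has negligible dimension.

Our starting point is Theorem 1 of Hansen (2007), which applies Li (1987) to the criterion of Mallows (1973). Let $\xi_n$ be the lowest risk of a weighted average. Hansen showed that if $\xi_n\to\infty$, the Mallows weights asymptotically minimize the squared error among weights that are multiples of $1/N$. The errors must be homoskedastic with $4(N+1)$ moments. He left two problems open: heteroskedasticity and continuous weights.

Continuous weights have mostly been studied under homoskedasticity. Wan, Zhang and Zou (2010) and Zhang (2021) obtained optimality on the simplex by restricting the candidate set. With $M$ models, Zhang requires $M^2=o(\xi_n)$. The oracle inequality of Peng (2026) reduces this to $M=o(\xi_n)$ for i.i.d. sub-Gaussian errors. Peng, Li and Yang (2025) showed that a fixed grid can cost a constant fraction of the risk, and that the earlier restrictions can exclude the best model. For nested models and i.i.d. sub-Gaussian errors, they proved risk optimality when $\xi_n$ dominates a quantity that is at least $(\ln M)^2$. Peng (2025) treated errors with four moments by grouping the regressors into blocks.

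Under heteroskedasticity, Andrews (1991) established the optimality of cross-validation and of a generalized Mallows criterion for model selection, and Arlot (2009) studied resampling penalties. The closest results for averaging are those of Hansen and Racine (2012) and Liu and Okui (2013). The jackknife theory of the former keeps the grid and the $4(N+1)$ moments, and requires the largest leverage in all models to vanish. The robust Mallows theory of the latter allows continuous weights, but restricts both the leverages and the candidate set. The jackknife results of Zhang, Wan and Zou (2013) and Zhang (2021) also restrict the candidate set. Anatolyev (2021) adapted the robust criterion to many regressors.

We solve Hansen's two problems together, for independent errors with variances bounded above and away from zero. Theorem 1 shows that our estimator attains $\xi_n$ with any number of models and with $\xi_n$ diverging at any rate. The error tails need only be dominated by a variable with two moments. If a bound on the variances is known, leverage is restricted only on average, and only in models of dimension $O(\xi_n)$. Theorem 2 shows that a capped version, with slightly more than two moments, also covers known homoskedastic variance with any design. It therefore applies throughout the setting of Hansen's theorem. Theorem 3 shows that the leverage condition is necessary for any estimator when the smallest model has negligible dimension. Theorem 4 shows that matching the best *realized* squared error on the simplex requires an extra condition.

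Several ingredients are borrowed. Weighting squared residuals by leverages follows Andrews (1991) and Liu and Okui (2013). Enlarging a penalty to absorb noise is familiar from Baraud (2000), Birgé and Massart (2001), and Cavalier and Tsybakov (2001). Our maximal inequality is that of Rademacher and Menshov. Disguising a random mean as extra variance is a standard lower-bound device, used for example by Wang, Brown, Cai and Levine (2008). To our knowledge, the trimmed penalty, the optimality theorem and the characterization by squared leverages are new.

The results have limits. We treat only nested models, whereas several of the papers above allow non-nested ones. We modify the criterion, and claim nothing for the unmodified Mallows or jackknife weights. The theory is asymptotic, our constants are chosen to keep the proofs simple, and we offer no finite-sample evidence.

Section 2 sets out the model, and Section 3 compares squared error with risk. Section 4 defines the criterion and states its optimality. Section 5 contains the impossibility results. All proofs are in the Appendix.

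## 2 Model Average Estimator

We observe $Y=\mu+e\in\mathbb R^n$. The mean $\mu$ is arbitrary. Except in Corollary 1, it and the regressors are nonrandom. Model $m$ uses the first $k_m$ regressors, where $0\le k_1<\cdots<k_M\le n$ and the $k_M$ columns are linearly independent. Let $P_m$ be the orthogonal projection onto their span in model $m$.

Let $\mathcal H_n$ be the unit simplex in $\mathbb R^M$, and let $\mathcal H_n(N)$ be its subset with weights in $\{0,1/N,\dots,1\}$. For $W=(w_1,\dots,w_M)'\in\mathcal H_n$ the model average estimator is
$$\hat\mu(W)=P(W)Y,\qquad P(W)=\sum_m w_mP_m .$$

**Assumption 1** *The errors are independent with mean zero and variances $\sigma_i^2\in[\underline\sigma^2,\bar\sigma^2]$, where $\underline\sigma>0$. There is a random variable $Z\ge0$ with $EZ^2<\infty$ such that $\Pr(|e_i|>t)\le\Pr(Z>t)$ for all $i$ and $t$.*

The bounds $\underline\sigma,\bar\sigma$ and the law of $Z$ are fixed. The mean, the design and the error distributions may all change with $n$. The tail condition holds if $e_i=\sigma_i\varepsilon_i$ with $\varepsilon_i$ i.i.d. of unit variance. It also holds if some absolute moment of order above two is uniformly bounded.

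The leverage $h_{im}$ is the $i$th diagonal element of $P_m$. For $l<m$ the difference $P_m-P_l$ is a projection, so
$$0\le h_{im}-h_{il}\le1,\qquad \sum_i(h_{im}-h_{il})=k_m-k_l. \tag{1}$$
For $r\ge k_1$, let $m(r)$ be the largest model with $k_m\le r$, and define
$$q(r)=\sum_{i=1}^n h_{i,m(r)}^2 .$$
Set $q(r)=0$ for $r<k_1$. The function $q$ is observable and nondecreasing, and $q(r)\le r$.

## 3 Squared Error

Write $L_n(W)=\|\hat\mu(W)-\mu\|^2$ for the squared error, $R_n(W)=EL_n(W)$ for the risk, and $\xi_n=\min_{\mathcal H_n}R_n(W)$. With $b_m=(I-P_m)\mu$, put
$$a_m=\|b_m\|^2,\qquad Q_m=e'P_me,\qquad v_m=EQ_m=\sum_ih_{im}\sigma_i^2,\qquad T_m=e'b_m .$$
The squared bias $a_m$ is nonincreasing in $m$, while $Q_m$ and $v_m$ are nondecreasing. Also $\underline\sigma^2k_m\le v_m\le\bar\sigma^2k_m$.

**Lemma 1**

1. $R_n(W)=\sum_{l,m}w_lw_m(a_{l\vee m}+v_{l\wedge m})$.
2. *For $t>0$, the total weight on models with $a_m\ge t$ is at most $(R_n(W)/t)^{1/2}$. The same holds for models with $v_m\ge t$.*
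3. *If $\xi_n>0$ and $A>4$, there is a $W^A\in\mathcal H_n$ supported on $\{m:a_m<A\xi_n,\ v_m<A\xi_n\}$ with $R_n(W^A)\le(1-2A^{-1/2})^{-2}\xi_n$.*

Part 1 is the heteroskedastic form of Lemma 2 of Hansen (2007). Part 3 shows that only models of dimension $O(\xi_n)$ matter. Taking $A=5$, we fix a model $m^*$ with $a_{m^*}<5\xi_n$ and $v_{m^*}<5\xi_n$. (Cui and Yang (2026) give a sharp comparison of the best nested model with the best average.)

Let $J_n$ count the integers $j\ge0$ for which some $a_m$ lies in $(2^j\xi_n,2^{j+1}\xi_n]$. Define
$$G_n(W)=R_n(W)+\xi_n^{1/4}\sum_mw_ma_m^{3/4}.$$

**Lemma 2** *Suppose Assumption 1 holds and $\xi_n\to\infty$.*

1. *For every fixed $A$, $\max_{k_m\le A\xi_n}|Q_m-v_m|=o_p(\xi_n)$.*
2. *There are random variables $\epsilon_n\to_p0$ such that, for all $W\in\mathcal H_n$,*
$$\sum_mw_m|T_m|\le\epsilon_nG_n(W),\qquad L_n(W)\ge R_n(W)-\epsilon_nG_n(W).$$
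3. *If $J_n=o(\xi_n)$, part 2 holds with $R_n$ in place of $G_n$.*

## 4 Robust Mallows Criterion

Given penalties $\pi_m\ge0$, possibly random, let $\hat W$ be a measurable minimizer over $\mathcal H_n$ of
$$C_n(W)=\|Y-\hat\mu(W)\|^2+2\sum_mw_m\pi_m. \tag{2}$$
Hansen's criterion has $\pi_m=\sigma^2k_m$. Expanding the square gives
$$C_n(W)=e'e+L_n(W)+2\sum_mw_m(T_m+\pi_m-Q_m), \tag{3}$$
so the penalty should estimate $Q_m$. The next lemma shows that the requirement is asymmetric. The penalty must be nearly an upper bound for every model, but it needs to be accurate only in dimension $O(\xi_n)$.

**Lemma 3** *Suppose Assumption 1 holds, $\xi_n\to\infty$, and*
$$D_n\equiv\max_m\,(Q_m-\pi_m)_+=o_p(\xi_n), \tag{4}$$
$$\max_{k_m\le A\xi_n}(\pi_m-v_m)_+=o_p(\xi_n)\quad\text{for every fixed }A. \tag{5}$$
*Then $L_n(\hat W)/\xi_n\to_p1$ and $R_n(\hat W)/\xi_n\to_p1$. If also $EZ^4<\infty$, $ED_n=o(\xi_n)$ and $E\pi_{m^*}^2=O(\xi_n^2)$, then $EL_n(\hat W)/\xi_n\to1$.*

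Since $\xi_n$ is unknown, we build an upper bound for $Q_m$ at each of many scales and keep the smallest. Choose a constant $s^2>0$. For each power of two $r\ge k_1$, let
$$\delta_r=\left(\frac{\max\{1,q(r)\}}{r}\right)^{1/6},\qquad S_r=\{i:h_{i,m(r)}>\delta_r^2\}.$$
Call $r$ *admissible* if $\delta_r\le1/2$. All large $r$ are admissible, because $q(r)\le k_M$. Let $\hat e_{ir}$ be the residuals from model $m(r)$. For $k_m\le r$, define
$$\hat v_{mr}=\sum_{i\notin S_r}h_{im}\hat e_{ir}^2,\qquad \hat\pi_{mr}=\hat v_{mr}+6\delta_r\left(\hat v_{m(r),r}+s^2r\right).$$
The first term of $\hat\pi_{mr}$ is a robust variance estimate that omits the high-leverage set $S_r$. The second is a margin covering the omitted observations and the estimation error. Our penalty is
$$\hat\pi_m=\min\{\hat\pi_{mr}:\ r\text{ admissible},\ r\ge k_m\}. \tag{6}$$
Since $\hat\pi_{mr}\ge6s^2r^{5/6}$, only finitely many scales need to be examined. The weights then come from a single quadratic program.

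**Theorem 1** *Suppose Assumption 1 holds, $\xi_n\to\infty$, and*
$$q(A\xi_n)/\xi_n\to0\quad\text{for every fixed }A>0. \tag{7}$$
*Suppose also that either $s^2\ge\bar\sigma^2$ or*
$$\max_m\frac{\sum_ih_{im}^2}{k_m+\xi_n}\to0. \tag{8}$$
*Let $\hat W$ minimize (2) over $\mathcal H_n$ with the penalty (6). Then:*

1. *$L_n(\hat W)/\xi_n\to_p1$ and $R_n(\hat W)/\xi_n\to_p1$.*
2. *For every fixed $N$, $L_n(\hat W)\le(1+o_p(1))\inf_{W\in\mathcal H_n(N)}L_n(W)$.*
3. *If $J_n=o(\xi_n)$, then*
$$\frac{L_n(\hat W)}{\inf_{W\in\mathcal H_n}L_n(W)}\to_p1 .$$
4. *If $EZ^{4+\gamma}<\infty$ for some $\gamma>0$, then $EL_n(\hat W)/\xi_n\to1$.*

Part 1 is optimality over the whole simplex. Part 2 gives Hansen's guarantee for every $N$, with one estimator and a moment condition that does not grow with $N$. The condition in part 3 is mild, because $J_n\le M$ and $J_n\le1+\log_2\max\{1,a_1/\xi_n\}$. It holds if $M=o(\xi_n)$. It also holds for any $M$ if $\|\mu\|^2=O(n)$ and $\xi_n/\ln n\to\infty$.

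The usual assumption $\max_{i,m}h_{im}\to0$ implies (8), and (8) implies (7). Condition (7) is much weaker. It allows $o(\xi_n)$ observations to have leverage one in the relevant models. It says nothing about larger models, so the saturated model $k_M=n$ may be included.

Under (8), any $s^2>0$ works and no knowledge of the variances is needed. The constant may also be estimated. The penalty increases with $s^2$, and (4) and (5) are one-sided. Parts 1–3 therefore hold for any statistic that lies between two valid constants with probability tending to one.

Under random sampling with regressors of bounded kurtosis, the leverage condition is automatic.

**Corollary 1** *Let $(y_i,x_i)$ be i.i.d., with $\mu_i=\sum_{j\ge1}\theta_jx_{ji}$ converging in mean square. Let Assumption 1 hold conditionally on the regressors, with nonrandom bounds and a fixed law for $Z$. Suppose that $E(c'x_i)^4\le\kappa\{E(c'x_i)^2\}^2$ for all finitely supported $c$. Let the $k_m$ be nonrandom, and suppose that some sequence of candidates has $k_m\to\infty$ and $k_m/n\to0$. Suppose that $s^2\ge\bar\sigma^2$ or $k_M/n\to0$, and define risks conditionally on the regressors. If $\xi_n\to_p\infty$, parts 1 and 2 of Theorem 1 hold. If $\xi_n/\ln n\to_p\infty$, so does the conclusion of part 3.*

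Hansen's theorem has no leverage condition, because the common variance is known. A cap on the penalty covers this case as well. Let $\phi(x)=x+x/\ln(x+2)$ and
$$\tilde\pi_m=\min\{\hat\pi_m,\ s^2\phi(k_m)\}. \tag{9}$$

**Theorem 2** *Suppose Assumption 1 holds with $EZ^{2+\gamma}<\infty$ for some $\gamma>0$, that $\xi_n\to\infty$, and that $s^2\ge\bar\sigma^2$. Suppose that either (7) holds or $\sigma_i^2=s^2$ for all $i$. Then parts 1–4 of Theorem 1 hold for the penalty (9).*

Hansen assumes at least eight bounded conditional moments. Hence, with $s^2=\sigma^2$ and conditionally on the regressors, parts 1, 2 and 4 hold under the assumptions of his theorem.

## 5 Impossibility Results

We now show that no other method can avoid the leverage condition. In the next theorem the estimator may be any function of the data, and it may use $r_n$, $\underline\sigma$ and $\bar\sigma$.

**Theorem 3** *Fix $0<\underline\sigma<\bar\sigma$. Let $r_n\to\infty$ and $k_1=o(r_n)$. Suppose that, for some $A,\epsilon>0$, we have $q(Ar_n)\ge\epsilon r_n$ along a subsequence. Then there are $c>0$ and $B<\infty$ such that the following holds for all large $n$ in the subsequence. For every estimator $\tilde\mu$, there are a mean $\mu$ and independent normal errors with $\sigma_i\in\{\underline\sigma,\bar\sigma\}$ for which $r_n/B\le\xi_n\le Br_n$ and*
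$$\Pr\left(\|\tilde\mu-\mu\|^2\ge(1+c)\xi_n\right)\ge1/3 .$$

Theorems 1 and 3 together give a characterization. Fix $\underline\sigma<\bar\sigma$, a $Z$ that dominates the tails of $N(0,\bar\sigma^2)$, a sequence $r_n\to\infty$, and any design sequence with $k_1=o(r_n)$. Let $\mathcal P_n(B)$ contain all means and error laws that satisfy Assumption 1 and $r_n/B\le\xi_n\le Br_n$. There is an estimator with
$$\sup_{\mathcal P_n(B)}\Pr\left(\|\tilde\mu-\mu\|^2>(1+c)\xi_n\right)\to0\quad\text{for all }B,c>0$$
**if and only if $q(Ar_n)=o(r_n)$ for every $A$.** When such an estimator exists, ours with $s^2=\bar\sigma^2$ is one, and it does not use $r_n$. The uniformity follows because Theorem 1 applies to arbitrary sequences and subsequences of distributions.

Our last result concerns part 3 of Theorem 1. When the biases spread over too many orders of magnitude, the best realized weights can cancel a fixed share of the noise. No feasible rule can do the same.

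**Theorem 4** *There is a design sequence with $\max_{i,m}h_{im}\to0$ that has the following property under $N(0,1)$ errors. For every sequence of estimators $\tilde\mu$, there are means with $\|\mu\|^2=O(n)$ and $\xi_n\to\infty$ such that*
$$\Pr\left(\|\tilde\mu-\mu\|^2\ge\tfrac32\inf_{W\in\mathcal H_n}L_n(W)\right)\to1 .$$

## 6 Appendix

We drop the subscript $n$ from $\xi,L,R,G,D$ and $J$. The letter $C$ denotes constants that do not depend on $n$, $r$ or the model indices. Sums over $r$ run over powers of two, $\Lambda_r=\log_2(2r+2)$, and $\|\cdot\|_p$ is the $L^p$ norm. At most $r+1$ models have $k_m\le r$.

For martingale differences $d_j$ and $p\ge2$, the inequality of Burkholder (1973) and Minkowski's inequality give
$$\Big\|\sum_jd_j\Big\|_p^2\le C\sum_j\|d_j\|_p^2. \tag{10}$$
Suppose $EZ^p<\infty$. Then $\|c'e\|_p^2\le C\|c\|^2$ for nonrandom $c$. For a symmetric matrix $\Pi$, taking $d_j=2e_j\sum_{i<j}\Pi_{ij}e_i$ gives $\|\sum_{i\ne j}\Pi_{ij}e_ie_j\|_p^2\le C\operatorname{tr}(\Pi^2)$. Let $U_m=Q_m-\sum_ih_{im}e_i^2$. For $l<m$ we obtain
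$$\begin{aligned}\|U_m\|_p^2&\le Ck_m, &\|U_m-U_l\|_p^2&\le C(k_m-k_l),\\ \|T_m\|_p^2&\le Ca_m, &\|T_m-T_l\|_p^2&\le C(a_l-a_m).\end{aligned} \tag{11}$$

**Lemma 4** *Let $p\ge2$, $\zeta_0=0$ and $0=g_0\le g_1\le\dots\le g_K$. Suppose $\|\zeta_m-\zeta_l\|_p^2\le g_m-g_l$ for $l<m$. With $\Lambda=\log_2(2K)$ and any $t>0$,*
$$\Big\|\max_m|\zeta_m|\Big\|_p\le\Lambda g_K^{1/2},\qquad \Big\|\max_m\frac{|\zeta_m|}{(g_m+t)^{3/4}}\Big\|_p\le9\Lambda t^{-1/4}.$$

**Proof of Lemma 4.** The dyadic intervals in $(0,K]$ have at most $\Lambda$ different lengths. Each $(0,m]$ is a disjoint union of such intervals, with at most one of each length. By Cauchy–Schwarz, $\max_m\zeta_m^2$ is at most $\Lambda$ times the sum of the squared increments over all the intervals. That sum has $L^{p/2}$ norm at most $\Lambda g_K$, which proves the first bound.

For the second, group the indices by $2^jt\le g_m+t<2^{j+1}t$, $j\ge0$. The first bound shows that group $j$ contributes at most $\Lambda(2^{j+1}t)^{1/2}(2^jt)^{-3/4}$. These terms sum to less than $9\Lambda t^{-1/4}$. ∎

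By (11), Lemma 4 applies to $U_m$, and to $T_m$ with the indices reversed.

**Proof of Lemma 1.** We have $\hat\mu(W)-\mu=\sum_mw_m(P_me-b_m)$. For $l\le m$,
$$(P_le-b_l)'(P_me-b_m)=a_m+Q_l-(T_l-T_m).$$
Taking expectations gives part 1. The same identity gives
$$\Big|L(W)-R(W)-\sum_{l,m}w_lw_m(Q_{l\wedge m}-v_{l\wedge m})\Big|\le2\sum_mw_m|T_m|. \tag{12}$$
Part 2 follows by keeping, in part 1, only the pairs with both indices in the stated set.

For part 3, let $W^*$ minimize $R$. By part 2, it puts weight at least $1-2A^{-1/2}$ on the stated set. Restrict $W^*$ to that set and renormalize. The bound follows because every coefficient in part 1 is nonnegative. ∎

**Proof of Lemma 2.** We first treat $Q_m$. Fix $B>0$, let $\omega(B)=E(Z^2-B)_+$, and put
$$\zeta_m=U_m+\sum_ih_{im}\{\min(e_i^2,B)-E\min(e_i^2,B)\}.$$
By (1) and (11), Lemma 4 applies with $p=2$ and $g_m=C_Bk_m$. Grouping the models by $r/2<k_m\le r$,
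$$E\max_m\frac{\zeta_m^2}{(\xi+k_m)^2}\le C_B\sum_r\frac{r\Lambda_r^2}{(\xi+r/2)^2}\to0$$
by dominated convergence. Furthermore,
$$-\omega(B)k_m\le Q_m-v_m-\zeta_m\le\sum_ih_{im}(e_i^2-B)_+ .$$
The right side is nondecreasing in $m$ and has mean at most $\omega(B)k_m$. Let $n\to\infty$ and then $B\to\infty$. This proves part 1, and also shows that $\max_m(v_m-Q_m)_+/(\xi+k_m)\to_p0$.

Since $\sum_{l,m}w_lw_m(\xi+k_{l\wedge m})\le(1+\underline\sigma^{-2})R(W)$, inequality (12) now yields
$$L(W)\ge(1-o_p(1))R(W)-2\sum_mw_m|T_m|$$
uniformly in $W$. It remains to bound the last sum.

For $m>m^*$ we have $a_m<5\xi$ and $k_m\ge1$. Lemma 4 gives
$$E\max_{m>m^*}k_m^{-1/2}T_m^2\le C\xi\sum_r\Lambda_r^2r^{-1/2}\le C\xi .$$
By part 2 of Lemma 1,
$$\sum_mw_mv_m^{1/4}\le\int_0^\infty\min\{1,R(W)^{1/2}u^{-2}\}\,du=2R(W)^{1/4}.$$
As $R(W)\ge\xi$, it follows that, uniformly in $W$,
$$\sum_{m>m^*}w_m|T_m|\le O_p(\xi^{1/2})R(W)^{1/4}\le O_p(\xi^{-1/4})R(W).$$

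Next consider $m\le m^*$, noting that $m^*\le k_{m^*}+1\le C\xi$. The second bound of Lemma 4 gives $|T_m|\le O_p(\xi^{-1/4}\ln\xi)(a_m+\xi)^{3/4}$ uniformly. Hence
$$\sum_{m\le m^*}w_m|T_m|\le O_p(\xi^{-1/2}\ln\xi)\,G(W),$$
which proves part 2.

For part 3, put $t_j=2^j\xi$. Let $I_j=\{m\le m^*:t_j<a_m\le2t_j\}$ for $j\ge0$, and let $I_{-1}=\{m\le m^*:a_m\le\xi\}$. At most $J+1$ of these sets are nonempty, and we sum only over those. If $w(I_j)$ is the weight on $I_j$, Lemma 1 gives $\sum_jt_jw(I_j)^2\le2R(W)$. By Cauchy–Schwarz,
$$\sum_{m\le m^*}w_m|T_m|\le\{2R(W)V\}^{1/2},\qquad V=\sum_jt_j^{-1}\max_{m\in I_j}T_m^2 .$$
By Lemma 4,
$$EV\le C\sum_j\log_2^2(2|I_j|)\le C\sum_j|I_j|^{1/2}\le C\{(J+1)m^*\}^{1/2}=o(\xi).$$
Thus the sum is $o_p(1)R(W)$ uniformly in $W$. ∎

**Proof of Lemma 3.** Let a subscript $*$ stand for $m^*$, and write $\hat P=P(\hat W)$ and $F_m=\sum_{l\le m}\hat w_l$. We claim that, for all $m$,
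$$F_ma_m\le B_n\equiv a_*+2\pi_*+2Q_* . \tag{13}$$
This is clear if $m\ge m^*$ or $F_m=0$. Otherwise, let $l\le m$ be the largest index with $\hat w_l>0$, so that $F_l=F_m$. Moving weight from $l$ to $m^*$ cannot lower $C_n$. The directional derivative is therefore nonnegative, which gives
$$\pi_*\ge\pi_*-\pi_l\ge\sum_j\hat w_jY'(I-P_j)(P_*-P_l)Y\ge F_m\|(P_*-P_l)Y\|^2 .$$
The last step holds because $(I-P_j)(P_*-P_l)$ is an orthogonal projection, equal to $P_*-P_l$ when $j\le l$. Also
$$a_m\le a_l=a_*+\|(P_*-P_l)\mu\|^2\le a_*+2\|(P_*-P_l)Y\|^2+2Q_* .$$
Together these prove (13).

By (13), $\hat W$ puts weight at most $B_n/t$ on $\{m:a_m\ge t\}$. Hence
$$\sum_m\hat w_ma_m^{3/4}\le\int_0^\infty\min\{1,B_nu^{-4/3}\}\,du=4B_n^{3/4}.$$
Condition (5) and $EQ_*=v_*$ give $B_n=O_p(\xi)$. So $G(\hat W)=O_p(1)R(\hat W)$. Lemma 2, (3) and (4) now imply
$$L(\hat W)\ge(1-o_p(1))R(\hat W),\qquad C_n(\hat W)-e'e\ge L(\hat W)-o_p(1)R(\hat W).$$

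Fix $A>4$. The vector $W^A$ is supported on models with $k_m\le A\xi/\underline\sigma^2$, and $G(W^A)=O(\xi)$. Lemma 2, (3), (5) and (12) give
$$C_n(W^A)-e'e\le R(W^A)+o_p(\xi).$$
Since $C_n(\hat W)\le C_n(W^A)$, we conclude that
$$(1-o_p(1))R(\hat W)\le L(\hat W)\le(1-2A^{-1/2})^{-2}\xi+o_p(1)R(\hat W).$$
Because $R(\hat W)\ge\xi$ and $A$ is arbitrary, both $R(\hat W)/\xi$ and $L(\hat W)/\xi$ converge in probability to one.

For the last claim, write $\hat L=L(\hat W)$ and $L_*=a_*+Q_*=\|b_*+P_*e\|^2$. Comparing $\hat W$ with unit weight on $m^*$ in (3) gives
$$\hat L\le L_*+2\pi_*+2D-2e'(P_*-\hat P)\mu .$$
Since $\hat P$ and $P_*$ commute,
$$e'(P_*-\hat P)\mu=-(\hat\mu(\hat W)-\mu)'(b_*+P_*e)+e'\hat PP_*e-b_*'(I-\hat P)b_*\ge-(\hat LL_*)^{1/2}-a_* .$$
Using $2(\hat LL_*)^{1/2}\le\hat L/2+2L_*$, we obtain $\hat L\le10L_*+4\pi_*+4D$.

When $EZ^4<\infty$, (10) and (11) give
$$\|Q_m-v_m\|_2^2\le Ck_m. \tag{14}$$
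Thus $L_*/\xi$ and $\pi_*/\xi$ are bounded in $L^2$, while $D/\xi\to0$ in $L^1$. So $\hat L/\xi$ is uniformly integrable, and its mean tends to one. ∎

**Proof of Theorem 1.** We verify the conditions of Lemma 3. Steps 1–3 do not use (7).

*Step 1: a deterministic bound at one scale.* Fix $\epsilon>0$. For large $n$, every admissible $r\ge\epsilon\xi$ satisfies
$$\bar\sigma^2\delta_r\le s^2. \tag{15}$$
This is immediate if $s^2\ge\bar\sigma^2$. Under (8) it holds because $\sup_{r\ge\epsilon\xi}\delta_r\to0$.

Fix such an $r$. Write $\delta=\delta_r$, $S=S_r$, $P=P_{m(r)}$, $b=b_{m(r)}$, $Q=Q_{m(r)}$ and $\hat v=\hat v_{m(r),r}$. Since $|S|\delta^4\le q(r)\le\delta^6r$, we have $|S|\le\delta^2r$. For $m\le m(r)$, define the seminorm
$$|x|_m^2=\sum_{i\notin S}h_{im}x_i^2 .$$
It is nondecreasing in $m$ and satisfies $|x|_m\le\delta\|x\|$. The residual vector is $e+b-Pe$, so $\hat v_{mr}=|e+b-Pe|_m^2$.

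Put $\zeta_m=\sum_{i\notin S}h_{im}b_ie_i$ and $t=s^2r^{5/6}/6$, noting that $t\le s^2\delta r/6$. Let $\mathcal E_r$ be the event that
$$\max_{m\le m(r)}U_m\le t,\qquad \max_{m\le m(r)}\left(2|\zeta_m|-|b|_m^2\right)\le t,\qquad \sum_{i\in S}(e_i^2-\sigma_i^2)\le\frac{s^2\delta r}{6}. \tag{16}$$
We have the identity
$$Q_m=U_m+\sum_{i\in S}h_{im}e_i^2+|e+b|_m^2-2\zeta_m-|b|_m^2 .$$
By (15), $\sum_{i\in S}\sigma_i^2\le s^2\delta r$. So on $\mathcal E_r$, with $\rho=\tfrac32s^2\delta r$,
$$Q_m\le\rho+|e+b|_m^2\le\rho+\left(\hat v_{mr}^{1/2}+\delta Q^{1/2}\right)^2. \tag{17}$$
For $m=m(r)$, the triangle inequality in $\mathbb R^2$ gives $Q^{1/2}\le(\rho+\hat v)^{1/2}+\delta Q^{1/2}$. Since $\delta\le1/2$, it follows that $Q\le4(\rho+\hat v)$. Substitute this in (17) and use $\hat v_{mr}\le\hat v$. For all $m\le m(r)$,
$$Q_m\le\hat v_{mr}+\rho+6\delta(\rho+\hat v)\le\hat v_{mr}+6\delta\hat v+4\rho=\hat\pi_{mr}\qquad\text{on }\mathcal E_r. \tag{18}$$

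*Step 2: the probability of $\mathcal E_r$.* Let $p\ge2$ satisfy $EZ^p<\infty$. By Lemma 4 and Markov's inequality, the first condition in (16) fails with probability at most $C\Lambda_r^pr^{p/2}t^{-p}\le C\Lambda_r^pr^{-p/3}$.

For the second condition, (1) and (10) show that Lemma 4 applies to $\zeta_m$ with $g_m=C|b|_m^2$. Failure implies that $|\zeta_m|/(|b|_m^2+t)^{3/4}>t^{1/4}/2$ for some $m$. This has probability at most $C\Lambda_r^pt^{-p/2}\le C\Lambda_r^pr^{-p/3}$.

For the third condition, truncate each $e_i^2$ at $r$ and apply Chebyshev's inequality. The failure probability is at most
$$|S|\Pr(Z^2>r)+\frac{C|S|\,E\min(Z^2,r)^2}{\delta^2r^2}\le\frac Cr\,E\min(Z^2,r)^2 .$$
This is summable over $r$, because $\sum_rr^{-1}\min(z,r)^2\le4z$ for $z\ge0$.

Taking $p=2$, we get $\Pr(\mathcal E_r^c)\le\alpha_r$, where $\alpha_r$ does not depend on $n$ and $\sum_r\alpha_r<\infty$.

Now suppose $EZ^{4+\gamma}<\infty$. Take $p=4$ for the first two conditions. For the third, apply (10) to $e_i^2-\sigma_i^2$ with $p=2+\gamma/2$. This bounds the failure probability by $C(\delta^2r)^{p/2}(\delta r)^{-p}=Cr^{-1-\gamma/4}$. In this case we may therefore take $\alpha_r=Cr^{-1-c}$ for some $c>0$.

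*Step 3: condition (4).* Each $\hat\pi_m$ equals $\hat\pi_{mr}\ge0$ for some admissible $r\ge k_m$. Separate the cases $r<\epsilon\xi$ and $r\ge\epsilon\xi$. By (18),
$$D\le Q_{m(\epsilon\xi)}+\sum_{\text{admissible }r\ge\epsilon\xi}Q_{m(r)}1(\mathcal E_r^c),$$
where the first term is zero if $k_1>\epsilon\xi$. The first term has mean at most $\bar\sigma^2\epsilon\xi$. The sum is zero with probability at least $1-\sum_{r\ge\epsilon\xi}\alpha_r$, which tends to one. As $\epsilon$ is arbitrary, (4) holds.

If $EZ^{4+\gamma}<\infty$, then (14) and Cauchy–Schwarz give
$$E\,Q_{m(r)}1(\mathcal E_r^c)\le C\{r\alpha_r+(r\alpha_r)^{1/2}\}.$$
This is summable, so $ED=o(\xi)$.

*Step 4: condition (5).* We may assume $A\ge5/\underline\sigma^2$. Take the power of two with $A\xi\le r<2A\xi$. Then $m(r)\ge m^*$, so $a_{m(r)}<5\xi$. By (7), $\delta_r\to0$, so $r$ is eventually admissible. For $m\le m(r)$,
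$$\hat v_{mr}^{1/2}\le\Big(\sum_ih_{im}e_i^2\Big)^{1/2}+\delta_r\left(a_{m(r)}+Q_{m(r)}\right)^{1/2}. \tag{19}$$
The last term is $o_p(\xi^{1/2})$. By Lemmas 2 and 4, $\sum_ih_{im}e_i^2=Q_m-U_m=v_m+o_p(\xi)$ uniformly over $m\le m(r)$. Hence $\hat\pi_m\le\hat\pi_{mr}\le v_m+o_p(\xi)$ uniformly, which is (5). When $EZ^4<\infty$, (14) and (19) also give $E\hat\pi_{m^*}^2=O(\xi^2)$.

*Step 5: conclusion.* Lemma 3 proves parts 1 and 4.

If $W\in\mathcal H_n(N)$ and $w_m>0$, Lemma 1 gives $a_m\le N^2R(W)$. So $G(W)\le(1+N^{3/2})R(W)$, and Lemma 2 yields $\inf_{\mathcal H_n(N)}L\ge(1-o_p(1))\xi$. With part 1, this proves part 2.

If $J=o(\xi)$, Lemma 2 yields $(1-o_p(1))\xi\le\inf_{\mathcal H_n}L\le L(\hat W)$. This proves part 3. ∎

**Proof of Corollary 1.** For the stated sequence of candidates, $\xi\le a_m+\bar\sigma^2k_m$ and
$$Ea_m\le nE\Big(\sum_{j>k_m}\theta_jx_{ji}\Big)^2=o(n).$$
So there is a nonrandom $K_n=o(n)$ with $\xi/K_n\to_p0$. If $k_M=o(n)$, we also take $K_n\ge2k_M$.

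Let $\Sigma_k$ and $\hat\Sigma_k$ be the population and sample second-moment matrices of the first $k$ regressors. We may take $\kappa>1$. Theorem 3.1 of Oliveira (2013) states that, under our kurtosis bound, with probability at least $1-\alpha$,
$$\hat\Sigma_k\ge\left(1-7\{\kappa(k+2\ln(2/\alpha))/n\}^{1/2}\right)\Sigma_k .$$
Apply it with $k=\min(K_n,k_M)$ and pass to leading submatrices. With probability tending to one,
$$h_{im}\le2x_{i(m)}'\Sigma_{k_m}^{-1}x_{i(m)}/n\qquad\text{whenever }k_m\le K_n,$$
where $x_{i(m)}$ holds the regressors of model $m$. The quadratic form has second moment at most $\kappa k_m^2$. On this event, $\sum_{r\le K_n}q(r)/r$ is therefore bounded by a variable with mean at most $8\kappa K_n/n\to0$.

Hence (7) holds in probability, and so does (8) if $k_M=o(n)$. Also $J=O_p(\ln n)$, since $a_1\le\|\mu\|^2=O_p(n)$. Every subsequence has a further subsequence along which the required conditions hold almost surely. Apply Theorem 1 conditionally along it, and then use bounded convergence. ∎

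**Proof of Theorem 2.** Condition (5) holds for $\hat\pi_m$ under (7). If $\sigma_i^2=s^2$ for all $i$, it holds for the cap, since $s^2\phi(k_m)-v_m=s^2k_m/\ln(k_m+2)$. Either way it holds for their minimum. The cap also gives $\tilde\pi_{m^*}\le C\xi$. Steps 1–3 above establish (4) for $\hat\pi_m$, so it remains to establish (4) for the cap.

Let $t_j=\exp(j^{1/3})$, so that $t_j/t_{j-1}=1+O((\ln t_j)^{-2})$. For large $j$,
$$s^2\phi(t_{j-1})\ge s^2t_j+u_j,\qquad u_j=\frac{s^2t_j}{2\ln t_j}.$$
Put $\Delta_j=Q_{m(t_j)}-v_{m(t_j)}$. If $t_{j-1}<k_m\le t_j$, monotonicity and $v_{m(t_j)}\le s^2t_j$ give $Q_m-s^2\phi(k_m)\le\Delta_j-u_j$. So for any $\epsilon>0$ and large $n$,
$$\max_m\,(Q_m-s^2\phi(k_m))_+\le Q_{m(\epsilon\xi)}+\sum_{j:\ t_j\ge\max(\epsilon\xi,k_1)}(\Delta_j-u_j)_+ .$$

We may assume $\gamma\le2$. Let $p=1+\gamma/2$. For independent centered $d_i$ and $1\le p\le2$, von Bahr and Esseen (1965) show that $E|\sum d_i|^p\le2\sum E|d_i|^p$. Together with (11), this gives $E|\Delta_j|^p\le Ct_j$. Thus
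$$\Pr(\Delta_j>u_j)\le Ct_j^{1-p}(\ln t_j)^p,$$
which is summable in $j$. Condition (4) follows as in Step 3.

If $EZ^{4+\gamma}<\infty$, take $p=2+\gamma/2$ in (10) and (11). Then
$$E(\Delta_j-u_j)_+\le u_j^{1-p}E|\Delta_j|^p\le Ct_j^{1-p/2}(\ln t_j)^{p-1}.$$
This is also summable, so $ED=o(\xi)$. Lemma 3 and Step 5 complete the proof. ∎

**Proof of Theorem 3.** Write $r=r_n$, $m=m(Ar)$ and $\tau^2=\bar\sigma^2-\underline\sigma^2$. Let $S=\{i:h_{im}\ge\epsilon/(2A)\}$. Since $\sum_ih_{im}\le Ar$ and $\sum_ih_{im}^2\ge\epsilon r$,
$$|S|\le2A^2r/\epsilon,\qquad \sum_{i\in S}h_{im}\ge\epsilon r/2 .$$
Define the constants
$$B_1=2\epsilon+\frac{2\tau^2A^2}{\epsilon},\qquad t=\min\Big\{1,\frac{\tau^2\epsilon}{6A\underline\sigma^2}\Big\},\qquad c_1=\frac{t\tau^2\epsilon}{7}.$$
Choose $\beta\in(0,\epsilon)$ with $6(B_1\beta)^{1/2}\le c_1/2$.

For large $n$ the model $l=m(\beta r)$ exists, and $k_l<\epsilon r\le k_m\le n$. So there is a vector $\nu$ with $P_l\nu=0$ and $\|\nu\|^2=\beta r$. Any $W$ puts at least half its weight on the models up to $l$, or at least half on those above $l$. By Lemma 1, for any mean,
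$$\xi\ge\tfrac14\min\{a_l,\ \underline\sigma^2\beta r\}. \tag{20}$$

We compare two experiments with normal errors.

In the first, $\mu=\nu$, and the variance is $\bar\sigma^2$ on $S$ and $\underline\sigma^2$ elsewhere. Here $a_l=\beta r$, and $\xi\le a_1+v_1\le2\beta r$ for large $n$.

In the second, all variances equal $\underline\sigma^2$ and $\mu=\nu+\eta$. The $\eta_i$ are independent $N(0,\tau^2)$ on $S$ and zero elsewhere. After integrating over $\eta$, the vector $Y$ has the same law in the two experiments.

For any projection $\Pi$, the variable $\|\Pi(\nu+\eta)\|^2$ has mean $\|\Pi\nu\|^2+\tau^2\sum_{i\in S}\Pi_{ii}$ and variance $O(r)$. By Chebyshev's inequality, with probability tending to one $\eta$ satisfies
$$\|\mu\|^2\le B_1r,\qquad \|P_m\mu\|^2\ge\tau^2\epsilon r/3,\qquad a_l\ge\beta r/2. \tag{21}$$
Fix such an $\eta$. Let $W$ put weight $t$ on model $m$ and $1-t$ on model 1. Since $(I-P(W))^2\le I-P(W)\le I-tP_m$, for large $n$
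$$\xi\le R(W)\le\|\mu\|^2-t\|P_m\mu\|^2+\underline\sigma^2(k_1+t^2Ar)\le\|\mu\|^2-c_1r. \tag{22}$$
By (20), $\xi$ lies between fixed positive multiples of $r$, both in the first experiment and under (21).

Let $\mathcal A$ be the event $\|\tilde\mu-\nu\|^2\le4\beta r$. If it has probability at most $1/2$ in the first experiment, then there $\|\tilde\mu-\mu\|^2\ge2\xi$ with probability at least $1/2$.

Otherwise, there is an $\eta$ satisfying (21) for which $\mathcal A$ has probability at least $1/3$ in the second experiment. On $\mathcal A$ we have $\|\tilde\mu\|\le3(\beta r)^{1/2}$. By (21) and (22),
$$\|\tilde\mu-\mu\|^2\ge\|\mu\|^2-6(B_1\beta)^{1/2}r\ge\xi+\frac{c_1r}{2}\ge\Big(1+\frac{c_1}{2B_1}\Big)\xi .$$
The theorem follows with $c=\min\{1,c_1/(2B_1)\}$. ∎

**Proof of Theorem 4.** Let $K\to\infty$ with $K^{6K}\le n$. Take as regressors the unit-norm indicators $\psi_1,\dots,\psi_K$ of disjoint groups of $\lfloor n/K\rfloor$ observations. Let $k_m=m-1$ for $m=1,\dots,K+1$. All leverages are at most $1/\lfloor n/K\rfloor\to0$.

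Let $\mu=\sum_j\theta_j\psi_j$, where $\theta_j=K^{3(K+1-j)}+\eta_j$ and the $\eta_j$ are independent $N(0,K)$. Put $z_j=\psi_j'Y=\theta_j+\varepsilon_j$, so that the $\varepsilon_j$ are independent $N(0,1)$. With probability tending to one, $\max_j|\eta_j|\le K$ and $\max_j|\varepsilon_j|\le K$. The first of these bounds implies $\|\mu\|^2=O(n)$. By the argument for (20), it also implies $\xi\ge\frac14\min(\theta_K^2,K)=K/4$.

On this event, put weight $w_j=(\varepsilon_j)_+/z_j\le2K^{-2}$ on model $j$ for $j\le K$, and the remainder on model $K+1$. We have $z_j/z_l\le2K^{-3(j-l)}$ for $l<j$. The error in the $j$th coefficient is therefore
$$\varepsilon_j-z_j\sum_{l\le j}w_l=\min(\varepsilon_j,0)+O(K^{-2}),$$
uniformly in $j$. Hence $\inf_{\mathcal H_n}L\le(1/2+o_p(1))K$.

Given $Y$, the vector $\theta$ is normal with covariance $\frac K{K+1}I$. Among balls of a given radius, the one centered at the mean has the largest probability (Anderson, 1955). So for any estimator, $\|\tilde\mu-\mu\|^2$ is stochastically at least $\frac K{K+1}\chi^2_K$.

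The event in the theorem thus has probability tending to one under the joint law of $(\eta,e)$. Averaging over $\eta$ shows that the same is true for some nonrandom sequence $\eta$ with $\max_j|\eta_j|\le K$. ∎
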